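# Conjugate Gradients for Positive Definite Systems: Decrease of the Error in Every Lower Spectral Band, and Termination With Two Stored Vectors

Claude

*Autonomous unpublished manuscript*

In exact arithmetic the method of conjugate gradients solves a symmetric positive definite system $Ax=k$ of order $n$ in at most $n$ steps, and each step lowers the energy and the length of the error. We show that each step lowers the energy carried by the eigenvalues below $\tau$, for all $\tau$ at once. The best upper bound for this reduction is found. All weightings of the ordered eigencomponents that never increase, for any positive definite matrix with distinct eigenvalues, are determined. Termination after at most $n$ products by $A$ is also obtained with two stored vectors in place of three, provided that $k$ remains available.

## 1. Introduction

A method for solving $n$ linear equations is usually stopped before it has finished, so it matters what each single step achieves. For a symmetric positive definite matrix and exact arithmetic, Hestenes and Stiefel¹ proved that the method of conjugate gradients has three properties:

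(1) It reaches the solution after at most $n$ steps, with one product by $A$ in each.

(2) It carries three vectors from one step to the next.

(3) Every step improves the estimate, in that both the energy $(y,Ay)$ and the length $|y|$ of the error $y$ decrease.

Under the same hypotheses we keep (1) and strengthen (2) and (3). The results are these.

(a) For every $\tau$, the part of the energy that belongs to eigenvalues $\lambda\le\tau$ never increases. Consequently $(y,Ag(A)y)$ never increases when $g$ is nonnegative and nonincreasing. The two measures in (3) are the cases $g=1$ and $g=1/\lambda$.

(b) The reduction in such a band is at most $\gamma$ times the reduction of the whole energy. We find the best constant $\gamma<2$ for each condition number. This decides exactly for which $s$ and which condition numbers $(y,A^sy)$ is always monotone.

(c) Attach weights $g_1,\dots,g_n$ to the energies of the eigencomponents, in order of increasing eigenvalue. The weighted sum is nonincreasing for all positive definite matrices with distinct eigenvalues, and all starting points, if and only if $\sum|g_{l+1}-g_l|\le g_1$.

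(d) If $k$ is kept as part of the data, property (1) can be had with two carried vectors. Property (a) is retained when an upper bound for the eigenvalues is known. For $n\ge13$, one vector does not suffice in any linear recurrence started from $k$.

The band property is extended to the estimates of least residual and to Lanczos approximations of Stieltjes functions of $A$. Nothing is claimed about rounding errors.

The proof of (3) by Hestenes and Stiefel uses the positivity of the inner products of the direction vectors. Steihaug, and Fong and Saunders,² drew further monotonicity theorems from sign properties of this kind. Druskin and Frommer³ used sign patterns of functions of tridiagonal matrices to prove that Lanczos approximations to the exponential and to Stieltjes functions converge monotonically in length. Their reasoning also covers $(y,Ag(A)y)$ for completely monotone $g$, and we regard that case as known. It does not apply to a cutoff, for which the sign pattern fails. Cutoffs occur in the work of Nemirovskii and of Hanke,⁴ with $\tau$ below the least zero of the residual polynomial, where every component decreases separately. We know of no earlier statement for arbitrary $\tau$.

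Several tools are borrowed. Lemma 4:1 is the sign argument behind A. Markov's theorem on the zeros of orthogonal polynomials.⁵ The chains of section 6 are Stieltjes' loaded strings.⁶ Section 8 stores an estimate together with a multiple of its residual, as is done in Anderson's method and, in effect, in the IDR methods.⁷ It also finds the length of a residual before the residual is formed, a device used by Saad.⁸

¹ M. R. Hestenes and E. Stiefel, Methods of conjugate gradients for solving linear systems, J. Research NBS **49**, 409 (1952). Cited below as HS.

² T. Steihaug, The conjugate gradient method and trust regions in large scale optimization, SIAM J. Numer. Anal. **20**, 626 (1983); D. C.-L. Fong and M. A. Saunders, CG versus MINRES: an empirical comparison, SQU J. Science **17**, 44 (2012).

³ V. Druskin, On monotonicity of the Lanczos approximation to the matrix exponential, Linear Algebra Appl. **429**, 1679 (2008); A. Frommer, Monotone convergence of the Lanczos approximations to matrix functions of Hermitian matrices, Electron. Trans. Numer. Anal. **35**, 118 (2009).

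⁴ A. S. Nemirovskii, The regularizing properties of the adjoint gradient method in ill-posed problems, USSR Comput. Math. Math. Phys. **26**, No. 2, 7 (1986); M. Hanke, *Conjugate Gradient Type Methods for Ill-Posed Problems*, Longman (1995).

⁵ G. Szegő, *Orthogonal Polynomials*, Amer. Math. Soc. Colloquium Publications **23**, section 6.12.

⁶ F. R. Gantmacher and M. G. Krein, *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems*, AMS Chelsea (2002).

⁷ D. G. Anderson, Iterative procedures for nonlinear integral equations, J. ACM **12**, 547 (1965); P. Sonneveld and M. B. van Gijzen, SIAM J. Sci. Comput. **31**, 1035 (2008).

⁸ Y. Saad, Practical use of polynomial preconditionings for the conjugate gradient method, SIAM J. Sci. Stat. Comput. **6**, 865 (1985).

## 2. Notations and Terminology

The matrix $A$ is real, symmetric and positive definite, of order $n$, and all arithmetic is exact. The eigenvalues lie in an interval $[\alpha,\beta]$ with $0<\alpha<\beta$, and $\kappa=\beta/\alpha$. We write $h=A^{-1}k$. An estimate $x$ has the *error* $y=h-x$, the *residual* $r=Ay$, and the *energy* $f(x)=(y,Ay)$.

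Let $E_\tau$ be the orthogonal projection onto the span of the eigenvectors whose eigenvalues are at most $\tau$. We call this part of the spectrum a *lower band*, and

$$f_\tau(x)=(y,AE_\tau y) \tag{2:1}$$

the *band energy*. For a real function $g$ on the spectrum, the *weighted energy* is

$$F_g(x)=(y,Ag(A)y). \tag{2:2}$$

The initial residual $r_0$ determines a *mass distribution* $\mu$. Its mass at an eigenvalue is the squared length of the projection of $r_0$ on the eigenspace. For polynomials $U,V$,

$$(U(A)r_0,\,E_\tau V(A)r_0)=\int_{\lambda\le\tau}UV\,d\mu. \tag{2:3}$$

We assume $r_0\ne0$ and denote by $m\le n$ the number of points that carry mass. Finally, $t^+=\max(t,0)$.

## 3. The cg-Method and the Principal Results

The method of conjugate gradients (cg-method) starts from any $x_0$, sets $p_0=r_0=k-Ax_0$, and repeats

$$a_i=\frac{|r_i|^2}{(p_i,Ap_i)},\qquad x_{i+1}=x_i+a_ip_i,\qquad r_{i+1}=r_i-a_iAp_i, \tag{3:1a}$$

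$$b_i=\frac{|r_{i+1}|^2}{|r_i|^2},\qquad p_{i+1}=r_{i+1}+b_ip_i. \tag{3:1b}$$

We take the following facts from HS (sections 4 to 6 and 14 to 16). The vectors $r_i,p_i$ are nonzero for $i<m$, and $x_m=h$. For $i<j$,

$$(r_i,r_j)=(p_i,Ap_j)=(p_i,r_j)=0,\qquad (p_i,r_i)=|r_i|^2. \tag{3:2}$$

A step lowers the energy by

$$\Delta_i=f(x_i)-f(x_{i+1})=a_i|r_i|^2=a_i^2(p_i,Ap_i). \tag{3:3}$$

Moreover $r_i=R_i(A)r_0$ and $p_i=P_i(A)r_0$, where

$$R_0=P_0=1,\qquad R_{i+1}=R_i-a_i\lambda P_i,\qquad P_{i+1}=R_{i+1}+b_iP_i. \tag{3:4}$$

Both $R_i$ and $P_i$ have degree $i$, and $R_i(0)=1$. By (3:2), $R_i$ is orthogonal to all polynomials of lower degree with respect to $d\mu$, and $P_i$ with respect to $\lambda\,d\mu$.

Our main result, proved in section 5, is that for all $\tau$ and all $i<m$

$$0\le f_\tau(x_i)-f_\tau(x_{i+1})\le\gamma\,\Delta_i, \tag{3:5}$$

where

$$\gamma=1\quad(\kappa\le2),\qquad \gamma=\frac{(\sqrt{2\kappa}-1)^2}{\kappa-1}\quad(\kappa\ge2). \tag{3:6}$$

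One has $1\le\gamma<2$. A single eigencomponent of the error may well grow during a step. The left side of (3:5) says that it can gain no more energy than the components below it lose.

Section 6 shows that, when the spectrum is unrestricted, the ratios of the band reductions to $\Delta_i$ can come arbitrarily close to any prescribed values between 0 and 2. The routine with two vectors is (8:1).

## 4. Basic Relations in a Band

The relations $(p_i,r_{i+1})=0$ and $(p_i,r_i)=|r_i|^2$ survive as inequalities when the vectors are projected onto a lower band. Two lemmas are needed to see this.

**Lemma 4:1.** *Let $Q$ be a polynomial orthogonal to all polynomials of lower degree with respect to a positive measure $\nu$ of finite support, and let $\theta$ be a real zero of $Q$. Then for every $\tau$*

$$\int_{\lambda\le\tau}\frac{Q(\lambda)^2}{\theta-\lambda}\,d\nu\ge0, \tag{4:1}$$

*with equality for $\tau=\infty$.*

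The integrand is the product of $Q$ and a polynomial of lower degree, so its integral over the whole line vanishes. It is nonnegative for $\lambda\le\theta$ and nonpositive for $\lambda\ge\theta$. If $\tau\le\theta$, the inequality is immediate. If $\tau>\theta$, the integral over $\lambda>\tau$ is nonpositive, and (4:1) follows by subtraction.

**Lemma 4:2.** *For $i<m$ there are expansions*

$$P_i=\sum_\theta c_\theta\frac{R_{i+1}}{\theta-\lambda}, \tag{4:2a}$$

$$R_i=\frac{P_i}{P_i(0)}-\sum_\theta c'_\theta\frac{\lambda P_i}{\theta-\lambda}, \tag{4:2b}$$

*with positive coefficients $c_\theta,c'_\theta$. The numbers $\theta$ are positive zeros of $R_{i+1}$ in the first formula and of $P_i$ in the second. Also $P_i(0)>0$.*

By (3:4), all these polynomials are at least 1 for $\lambda\le0$. Their real zeros are therefore positive. Now let $\operatorname{Im}\lambda>0$ and use

$$\frac{R_{i+1}}{P_i}=\frac{R_i}{P_i}-a_i\lambda,\qquad \frac{P_{i+1}}{R_{i+1}}=1+b_i\frac{P_i}{R_{i+1}}.$$

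Induction from $R_0/P_0=1$ shows that $P_i/R_{i+1}$ has positive imaginary part for $0\le i<m$. The same holds for $-R_i/P_i$ when $0<i<m$.

A real rational function with this property has only real simple poles, and its principal parts are $c/(\theta-\lambda)$ with $c>0$. Since $P_i/R_{i+1}$ vanishes at infinity, we obtain (4:2a). Since $R_i/P_i$ tends to 1 there, it has the form $1-\sum c/(\theta-\lambda)$, the sum being empty for $i=0$. Subtract its value at $\lambda=0$ and apply

$$\frac1{\theta-\lambda}-\frac1\theta=\frac{\lambda}{\theta(\theta-\lambda)}. \tag{4:3}$$

The result is (4:2b).

**Theorem 4:1.** *For all $i<m$ and all $\tau$,*

$$(p_i,E_\tau r_{i+1})\ge0, \tag{4:4a}$$

$$(p_i,E_\tau r_i)\le|r_i|^2\,\frac{|E_\tau p_i|^2}{|p_i|^2}. \tag{4:4b}$$

*If $E_\tau r_0\ne0$, then $E_\tau p_i\neq0$.*

Multiply (4:2a) by $R_{i+1}$ and integrate with respect to $\mu$ over $\lambda\le\tau$. Each term on the right is nonnegative by lemma 4:1. This gives (4:4a).

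Next multiply (4:2b) by $P_i$ and integrate in the same way. Lemma 4:1, with $d\nu=\lambda\,d\mu$, gives

$$(p_i,E_\tau r_i)\le|E_\tau p_i|^2/P_i(0),$$

with equality for $\tau=\infty$. That equality and (3:2) show that $P_i(0)=|p_i|^2/|r_i|^2$, and (4:4b) follows.

For the last assertion, let $\theta$ be the least point that carries mass. It is enough to show that $P_i(\theta)\ne0$. Otherwise $\lambda P_i^2/(\theta-\lambda)$ would be nonpositive on the support of $\mu$ and would have integral zero. Then $P_i$ would vanish on the whole support, contrary to $p_i\ne0$.

## 5. Properties of the Estimates $x_i$

**Theorem 5:1.** *The inequalities (3:5) hold at every step and for every $\tau$. The left one is strict unless $f_\tau(x_0)=0$. For every interval $[\alpha,\beta]$, equality occurs on the right for some system of order two.*

Write $p,a,E$ for $p_i,a_i,E_\tau$. The errors satisfy $y_i=y_{i+1}+ap$. Expanding (2:1) about $y_{i+1}$ and about $y_i$, we obtain

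$$f_\tau(x_i)-f_\tau(x_{i+1})=2a(p,Er_{i+1})+a^2(p,AEp), \tag{5:1a}$$

$$f_\tau(x_i)-f_\tau(x_{i+1})=2a(p,Er_i)-a^2(p,AEp). \tag{5:1b}$$

The left inequality and its strictness follow from (5:1a) and theorem 4:1.

For the right inequality put

$$u=\frac{|Ep|^2}{|p|^2},\qquad v=\frac{(p,AEp)}{(p,Ap)},\qquad t=u+\kappa(1-u).$$

Since $(p,AEp)\ge\alpha u|p|^2$ and $(p,A(I-E)p)\le\beta(1-u)|p|^2$, we have $v\ge u/t$. By (5:1b), (4:4b) and (3:3),

$$\frac{f_\tau(x_i)-f_\tau(x_{i+1})}{\Delta_i}\le2u-v\le u\Big(2-\frac1t\Big)=\frac{2\kappa+1-2t-\kappa/t}{\kappa-1}. \tag{5:2}$$

On $1\le t\le\kappa$ the last member is greatest at $t=\max(1,\sqrt{\kappa/2})$, where it equals $\gamma$.

Finally take $A=\operatorname{diag}(\alpha,\beta)$, $\tau=\alpha$ and $i=0$. Then $p=r_0$, and both inequalities in (5:2) are equalities. The vector $r_0$ can be chosen to give $u$ any value in $[0,1]$, so $\gamma$ is attained. The theorem is proved.

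To pass to weighted energies, let $\lambda_1<\dots<\lambda_N$ be the distinct eigenvalues and put $g_l=g(\lambda_l)$. For a given step define the *relative reductions*

$$D_l=\frac{f_{\lambda_l}(x_i)-f_{\lambda_l}(x_{i+1})}{\Delta_i}. \tag{5:3}$$

Then $0\le D_l\le\gamma$ and $D_N=1$. Summation by parts gives

$$\frac{F_g(x_i)-F_g(x_{i+1})}{\Delta_i}=g_N-\sum_{l=1}^{N-1}D_l\,(g_{l+1}-g_l). \tag{5:4}$$

The next theorem can be read off from this formula.

**Theorem 5:2.** *For every real function $g$ and every $i<m$,*

$$F_g(x_i)-F_g(x_{i+1})\ge\Big[g_N-\gamma\sum_{l=1}^{N-1}(g_{l+1}-g_l)^+\Big]\Delta_i. \tag{5:5}$$

*In particular, $F_g(x_i)$ never increases if $g$ is nonnegative and nonincreasing on the spectrum.*

For example, take $g=1/\lambda$ for $\lambda\le\tau$ and $g=0$ beyond. We find that *the projected error $E_\tau y_i$ never grows in length*. The decrease of $|y_i|$ in theorem 6:3 of HS is the case $\tau=\infty$.

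For increasing weights the answer depends on the interval.

**Theorem 5:3.** *Let $g$ be nonnegative and nondecreasing on $[\alpha,\beta]$. The sequence $F_g(x_i)$ is nonincreasing for all systems with eigenvalues in $[\alpha,\beta]$, and all starting points, if and only if*

$$(\gamma-1)\,g(\beta)\le\gamma\,g(\alpha). \tag{5:6}$$

For such a weight the bracket in (5:5) equals $\gamma g_1-(\gamma-1)g_N$. This is at least $\gamma g(\alpha)-(\gamma-1)g(\beta)$, so the condition is sufficient. For the extremal system of theorem 5:1, the right side of (5:4) is exactly $\gamma g(\alpha)-(\gamma-1)g(\beta)$. Hence the condition is necessary.

Now take $g=\lambda^{s-1}$, and note that $\gamma-1=(\sqrt\kappa-\sqrt2)^2/(\kappa-1)$ for $\kappa\ge2$.

**Corollary.** *The quantity $(y_i,A^sy_i)$ never increases if $s\le1$. If $s>1$, it is nonincreasing for all systems with eigenvalues in $[\alpha,\beta]$, and all starting points, if and only if*

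$$\kappa^{(s-1)/2}(\sqrt\kappa-\sqrt2)\le\sqrt{2\kappa}-1. \tag{5:7}$$

For the squared residual, $s=2$, this reads $\kappa\le3+2\sqrt2$, the value that Kantorovich's inequality gives. For every $s>1$ the condition fails when $\kappa$ is large.

## 6. Construction of Steps With Prescribed Reductions

We now show that, without a restriction on the spectrum, the bounds $0\le D_l\le2$ are the only linear inequalities that the relative reductions satisfy.

**Theorem 6:1.** *Fix $n\ge2$. Consider all positive definite matrices of order $n$ with distinct eigenvalues, all starting points, and all steps. The closure of the resulting set of points $(D_1,\dots,D_{n-1})$ is the cube $[0,2]^{n-1}$.*

The set lies in the cube by theorem 5:1. To fill the cube we use an explicit form of theorem 18:3 of HS.

By a *chain* of length $n$ we mean two sequences of positive numbers $w_0,\dots,w_{n-1}$ and $\sigma_0,\dots,\sigma_{n-1}$. Choose an orthogonal basis $r_0,\dots,r_{n-1}$ with $|r_i|^2=\sigma_i$, and put $r_n=0$. Define a second basis $d_i$ and a matrix $A$ by

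$$d_i=w_i\sum_{l\le i}\frac{r_l}{\sigma_l},\qquad Ad_i=r_i-r_{i+1}. \tag{6:1}$$

Then

$$(d_i,Ad_j)=w_i\delta_{ij},\qquad (d_i,d_j)=w_iw_j\Gamma_{ij},\qquad \Gamma_{ij}=\sum_{l\le\min(i,j)}\frac1{\sigma_l}. \tag{6:2}$$

The first relation shows that $A$ is symmetric and positive definite. Substitution in (3:1) shows that the cg-method with initial residual $r_0$ has the residuals $r_i$, and that

$$p_i=\frac{\sigma_i}{w_i}d_i,\qquad a_i=\frac{w_i}{\sigma_i},\qquad \Delta_i=w_i,\qquad y_j=\sum_{i\ge j}d_i.$$

The method takes $n$ steps, so the eigenvalues of $A$ are distinct.

By (6:2), the vector $v=\sum u_id_i$ satisfies $Av=\lambda v$ and $(v,Av)=1$ exactly when

$$\sum_j\Gamma_{ij}w_ju_j=\frac{u_i}{\lambda},\qquad \sum_iw_iu_i^2=1. \tag{6:3}$$

Call such a sequence $u$ a *mode*. We take one mode for each eigenvalue and order the modes by increasing $\lambda$. The vectors $(\sqrt{w_i}\,u_i)$ form an orthonormal basis of eigenvectors of the symmetric matrix $C=(\sqrt{w_iw_j}\,\Gamma_{ij})$. The energy of $y_j$ along $v$ is

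$$(y_j,Av)^2=\Big(\sum_{i\ge j}w_iu_i\Big)^2.$$

For a marked index $j$ and a number $t$, set

$$S_l(t)=\sum_{\text{first }l\text{ modes}}u_j\Big(t\,w_ju_j+\sum_{i>j}w_iu_i\Big). \tag{6:4}$$

The step from $x_j$ to $x_{j+1}$ then has $D_l=2S_l(\tfrac12)$. Completeness of the orthonormal basis gives $S_n(t)=t$.

We claim the following. *If $t_1,\dots,t_n$ lie in $(0,1)$ and consecutive ones differ, then a chain of length $n$ and a marked index can be chosen so that each $S_l(t_n)$ is as close to $t_l$ as desired.* The theorem follows on taking $t_n=\frac12$, because the admissible points $(2t_1,\dots,2t_{n-1})$ are dense in the cube.

For $n=1$ every chain will do. Suppose a chain of length $n$ and an index $j$ have been found for $t_1,\dots,t_n$, and write $t=t_n$, $t'=t_{n+1}$. Replace $w_j$ by two consecutive positive numbers $w',w''$ with sum $w_j$, and insert a new number $1/\epsilon$ after $\sigma_j$. The splitting and the new mark are chosen as follows.

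If $t'<t$, take $w'=w_j(1-t)/(1-t')$ and mark the index of $w'$. Then $t'w'+w''=tw_j$.

If $t'>t$, take $w''=w_jt/t'$ and mark the index of $w''$. Then $t'w''=tw_j$.

The new matrix $C$ is continuous in $\epsilon$ at $\epsilon=0$. At that value the new $\Gamma$ is the old one with row and column $j$ repeated. Each old mode, with its entry $u_j$ repeated, therefore solves the new equations (6:3) with its old eigenvalue. The remaining eigenvalue of $C$ is zero.

These $n+1$ eigenvalues are simple. As $\epsilon\to0$, the first $n$ new modes consequently tend, up to sign, to the old modes with $u_j$ repeated. By the choice of $w'$ and $w''$, the new $S_l(t')$ tends to the old $S_l(t)$ for every $l\le n$. The last sum $S_{n+1}(t')$ equals $t'$ for every $\epsilon>0$. This proves the claim, and with it the theorem.

**Theorem 6:2.** *Let $g_1,\dots,g_n$ be real numbers, $n\ge2$. Give the weight $g_l$ to the $l$th smallest eigenvalue. The weighted energy is nonincreasing for all positive definite matrices of order $n$ with distinct eigenvalues, and all starting points, if and only if*

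$$\sum_{l=1}^{n-1}|g_{l+1}-g_l|\le g_1. \tag{6:5}$$

Indeed, by theorem 6:1 the infimum of the right side of (5:4) is

$$g_n-2\sum(g_{l+1}-g_l)^+=g_1-\sum|g_{l+1}-g_l|.$$

If each weight is 0 or 1, condition (6:5) requires the ones to precede the zeros. Thus the lower bands are the only groups of eigencomponents, specified by their positions in the spectrum, whose energy can never increase. For weights given by a fixed function $g(\lambda)$ that is not monotone, we assert only the sufficiency of (6:5).

## 7. Properties of the Estimates $\bar x_i$

Section 7 of HS introduces a second sequence of estimates, which minimize the length of the residual. They are determined by

$$\bar r_i=k-A\bar x_i=\frac{p_i}{P_i(0)}\quad(i<m),\qquad \bar x_m=h. \tag{7:1}$$

It is shown there that $|\bar r_i|$ and $f(\bar x_i)$ decrease, and that $f(x_i)\le f(\bar x_i)$. All three statements hold band by band.

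**Theorem 7:1.** *For all $i<m$ and all $\tau$,*

$$|E_\tau\bar r_{i+1}|\le|E_\tau\bar r_i|,\qquad f_\tau(\bar x_{i+1})\le f_\tau(\bar x_i),\qquad f_\tau(x_i)\le f_\tau(\bar x_i). \tag{7:2}$$

Run the cg-method with initial residual $A^{1/2}r_0$. Its mass distribution is $\lambda\,d\mu$. By uniqueness of orthogonal polynomials, its residual polynomials for $i<m$ are $P_i/P_i(0)$. Its residuals are therefore $A^{1/2}\bar r_i$, and its weighted energies are $(\bar r_i,g(A)\bar r_i)$. The first two inequalities follow from theorem 5:2, on taking $g=1$ and $g=1/\lambda$ for $\lambda\le\tau$, and $g=0$ beyond.

The third is an equality for $i=0$. For $i>0$, combine $P_i=R_i+b_{i-1}P_{i-1}$ with (4:2a) and (4:3). This yields

$$\frac{P_i}{P_i(0)}=R_i+\lambda U,\qquad U=\frac{b_{i-1}}{P_i(0)}\sum_\theta\frac{c_\theta}{\theta}\,\frac{R_i}{\theta-\lambda},$$

where the $\theta$ are zeros of $R_i$. Hence $h-\bar x_i=y_i+u$ with $u=U(A)r_0$, and

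$$f_\tau(\bar x_i)=f_\tau(x_i)+2(u,E_\tau r_i)+(u,AE_\tau u).$$

The middle term is nonnegative by lemma 4:1, and the last is nonnegative as well.

## 8. A Modification With Two Vectors

The routine (3:1) carries $x_i$, $r_i$ and $p_i$. One could drop $r_i$ and recompute it from $x_i$, but that costs a second product in every step. The following routine carries two vectors and uses one product.

*Initial step.* Choose $\omega>0$. For $k\neq0$ set $z_0=\omega k$, $q_{-1}=0$, $\sigma_0=|k|^2$ and $b_{-1}=\xi_{-1}=0$.

*General routine.* With $\delta_0=0$ and $\delta_i=1$ for $i>0$, compute

$$\begin{aligned}
\rho_i&=k-Az_i, & \eta_i&=\frac{(\rho_i,z_i)}{\omega\sigma_i}-\delta_i,\\
\xi_i&=1-\eta_i-b_{i-1}\xi_{i-1}, & b_i&=\frac{|\rho_i|^2/\sigma_i-\eta_i^2-b_{i-1}\xi_{i-1}^2}{\xi_i^2},\\
q_i&=\rho_i+b_{i-1}q_{i-1}, & z_{i+1}&=z_i+\frac{\omega}{\xi_i}q_i,\qquad \sigma_{i+1}=b_i\sigma_i.
\end{aligned} \tag{8:1}$$

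Stop when $b_i=0$.

Only $z_{i+1}$, $q_i$ and the three numbers $\sigma_{i+1},\xi_i,b_i$ pass to the next step. The vector $\rho_i$ is temporary, like $Ap_i$ in (3:1). The right side $k$ is read in every step, whereas (3:1) may overwrite it. The saving therefore applies when $k$ is retained in any case or can be regenerated.

**Theorem 8:1.** *For every $\omega>0$ the routine (8:1) meets no division by zero, and it stops with $z_m=h$ after $m\le n$ products by $A$. Its estimates are*

$$z_i=x_i+\omega r_i, \tag{8:2}$$

*where $x_i,r_i$ belong to the cg-method with $x_0=0$. If $\omega\le1/\beta$, then for every nonnegative nonincreasing $g$ and every $i<m$,*

$$F_g(z_{i+1})\le F_g(z_i)\le F_g(x_i). \tag{8:3}$$

To see this, define all quantities from the cg-method and check that they obey (8:1). Put $B=I-\omega A$, take $z_i$ from (8:2), and set $q_i=Bp_i$, $\sigma_i=|r_i|^2$ and $\xi_i=\omega/a_i$. Then $\rho_i=k-Az_i=Br_i$. The formulas for $q_i$, $z_{i+1}$ and $\sigma_{i+1}$ follow directly from (3:1).

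We have $r_i=p_i-b_{i-1}p_{i-1}$ and $Ap_i=(r_i-r_{i+1})/a_i$, where terms with index $-1$ are zero. Hence

$$\rho_i=b_{i-1}\xi_{i-1}r_{i-1}+\eta_ir_i+\xi_ir_{i+1},\qquad \eta_i=1-\xi_i-b_{i-1}\xi_{i-1}. \tag{8:4}$$

The residuals are orthogonal, so

$$|\rho_i|^2=\sigma_i\,(b_{i-1}\xi_{i-1}^2+\eta_i^2+b_i\xi_i^2).$$

This is the formula for $b_i$.

By (3:2), the vector $x_i=\sum_{j<i}a_jp_j$ is orthogonal to $r_i$ and $r_{i+1}$. For $i>0$ it satisfies $(x_i,r_{i-1})=a_{i-1}\sigma_{i-1}$. Therefore (8:4) gives $(\rho_i,x_i)=\delta_i\omega\sigma_i$, and

$$(\rho_i,z_i)=\omega\sigma_i(\delta_i+\eta_i).$$

This is the formula for $\eta_i$, and the formula for $\xi_i$ is contained in (8:4).

The divisors $\sigma_i$ and $\xi_i$ are positive for $i<m$. The number $b_i$ first vanishes at $i=m-1$, and then $z_m=x_m=h$.

Lastly, $h-z_i=By_i$. Thus $F_g(z_i)=F_{\tilde g}(x_i)$ with $\tilde g=(1-\omega\lambda)^2g$. If $\omega\le1/\beta$, the function $\tilde g$ is nonnegative, nonincreasing and at most $g$ on the spectrum. Theorem 5:2 now gives (8:3).

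We next show that the number two cannot be lowered among routines of this kind. A *one-vector recurrence* starts with $u_0=0$. In step $j$ it selects

$$v_j\in\operatorname{span}(u_{j-1},k),$$

computes $Av_j$, and retains a single vector

$$u_j\in\operatorname{span}(u_{j-1},k,Av_j).$$

After $n$ steps it returns a combination of $u_n$ and $k$. All coefficients may be arbitrary functions of $k$ and of the products computed so far. In particular, the storage of scalars is unlimited.

**Theorem 8:2.** *If $n\ge13$ and $k\ne0$, no one-vector recurrence with $n$ products solves $Ax=k$ for all positive definite symmetric $A$.*

Suppose there is one. Choose an orthonormal basis $e_1,\dots,e_n$ with $e_1$ parallel to $k$. Consider positive definite tridiagonal matrices with nonzero subdiagonal that agree outside the last $4\times4$ diagonal block. Let the seven free entries of that block range over an open set.

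By induction, $v_j$ lies in the span of $e_1,\dots,e_j$. The first $n-4$ steps are therefore the same for all these matrices, and $u_{n-4}=U(A)k$ for one fixed polynomial $U$ of degree at most $n-4$. After four more steps the answer has the form $(VU+W)(A)k$, where $V$ and $W$ depend on $A$ and have degree at most 4.

The vector $k$ is cyclic for $A$. If the answer is correct, the monic characteristic polynomial $\chi=\sum\chi_j\lambda^j$ of $A$ thus satisfies

$$1-\lambda VU-\lambda W=(c+c'\lambda)\chi$$

for some constants $c,c'$. Setting $\lambda=0$ shows that $c\ne0$. With $t=c'/c$ and $V_1=V/c$, it follows that

$$(1+t\lambda)\chi+\lambda V_1U\quad\text{has degree at most }5. \tag{8:5}$$

Since $n-7\ge6$, this relation determines the seven coefficients $\chi_{n-1},\dots,\chi_{n-7}$ from six numbers, namely $t$ and the coefficients of $V_1$. For $t=0$ they are read off directly. For $t\ne0$ they are found successively from $\chi_n=1$, as rational functions. They consequently lie in a set of measure zero in $\mathbb R^7$. By Newton's identities, so does the point

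$$(\operatorname{tr}A,\operatorname{tr}A^2,\dots,\operatorname{tr}A^7). \tag{8:6}$$

On the other hand, consider the Jacobian of (8:6) with respect to the free entries. We have $e_{n-l}=T_l(A)e_n$ for a polynomial $T_l$ of exact degree $l$. The derivative of $\operatorname{tr}A^j$ with respect to the entry in position $(n-l,n-l')$ is $j$ or $2j$ times

$$(A^{j-1}e_n,\;T_l(A)T_{l'}(A)e_n),$$

according as the entry is on or off the diagonal. For the seven free entries, the products $T_lT_{l'}$ have degrees $0,1,\dots,6$.

Up to nonzero row and column factors, the Jacobian is thus the matrix of inner products between two bases of the seven-dimensional space spanned by $e_n,\dots,A^6e_n$. It is nonsingular. Hence the points (8:6) fill an open set, which is a contradiction.

## 9. Extensions

For a nonsingular matrix $M$ that is not symmetric, the routine (10:2) of HS is the cg-method for $A=M^*M$. Sections 4, 5 and 7 apply to it without change. A lower band then consists of the right singular vectors of $M$ whose singular values do not exceed a given level.

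The band property also extends to other functions of a positive definite matrix. Let

$$\varphi(\lambda)=\int_0^\infty\frac{d\nu(t)}{\lambda+t} \tag{9:1}$$

be a Stieltjes function, where $\nu$ is a positive measure and $\varphi(1)<\infty$. The powers $\lambda^{-s}$ with $0<s\le1$ are examples. Let $x_i(t)$ be the cg-estimates for $(A+tI)x=k$, started at zero. The $i$th Lanczos approximation of $\varphi(A)k$ is $\varphi_i=\int x_i(t)\,d\nu(t)$. For $\tau=\infty$ the next result is Frommer's theorem (footnote 3).

**Theorem 9:1.** *For every $\tau$, the length of $E_\tau(\varphi(A)k-\varphi_i)$ is nonincreasing in $i$.*

Let $r_i$ and $R_i$ refer to $t=0$. The polynomial $R_i(\lambda)/R_i(-t)$ has the same orthogonality as $R_i$ and equals 1 where $\lambda+t=0$. It is therefore the residual polynomial of the shifted system. The error of that system is

$$y_i(t)=\zeta_i(t)(A+tI)^{-1}r_i,\qquad \zeta_i(t)=1/R_i(-t)>0.$$

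For $t,t'\ge0$ put

$$N_i=(r_i,\,E_\tau(A+tI)^{-1}(A+t'I)^{-1}r_i)\ge0.$$

The number $\zeta_i(t)^2N_i$ is a weighted energy for the system with matrix $A+tI$. Its weight is $1/(\lambda+t')$ for $\lambda\le\tau$ and zero beyond, which is a nonincreasing function of the eigenvalue $\lambda+t$. By theorem 5:2 it does not increase with $i$. The same is true of $\zeta_i(t')^2N_i$, and hence of the geometric mean

$$\zeta_i(t)\zeta_i(t')N_i=(y_i(t),E_\tau y_i(t')).$$

The integral of this quantity with respect to $d\nu(t)\,d\nu(t')$ is the squared length in the theorem, and the proof is complete.

## 10. Numerical Illustration

Take $A=\operatorname{diag}(1,2,6)$, $k=(2,1,1)$ and $x_0=0$. The solution is $h=(2,\frac12,\frac16)$. The cg-method gives

$$a_0=\tfrac12,\quad a_1=\tfrac3{10},\quad a_2=\tfrac59,\qquad r_1=(1,0,-2),\quad r_2=(\tfrac15,-\tfrac12,\tfrac1{10}).$$

Table 1 shows the energies of the errors $y_i$, multiplied by 600. Its last column gives the estimates of the routine (8:1) with $\omega=\frac16$.

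Table 1.

| $i$ | Energies at $\lambda=1,2,6$ | $f_1$ | $f_2$ | $f_6=f$ | $z_i$ |
|---|---|---|---|---|---|
| 0 | 2400, 300, 100 | 2400 | 2700 | 2800 | $(1/3,\ 1/6,\ 1/6)$ |
| 1 | 600, 0, 400 | 600 | 600 | 1000 | $(7/6,\ 1/2,\ 1/6)$ |
| 2 | 24, 75, 1 | 24 | 99 | 100 | $(11/6,\ 2/3,\ 1/6)$ |
| 3 | 0, 0, 0 | 0 | 0 | 0 | $(2,\ 1/2,\ 1/6)$ |

The energy at $\lambda=6$ is quadrupled in the first step. The component at $\lambda=2$ is removed in that step and returns in the next. Each of the three band energies nevertheless decreases throughout.

In the first step the band $\lambda\le2$ loses $2100/1800=7/6$ times as much energy as the whole error does. The bound (3:6) for $\kappa=6$ is $\gamma=1.214\ldots$. The two-vector routine reaches $h$ with its third product.
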